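# Mixing times of the add/delete sampler for Bayesian variable selection in factor designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis–Hastings sampler that adds or deletes one predictor per step, under a $g$-prior with an optional ridge term. Suppose that the Gram matrix of the $p$ predictors is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank $r$. Fix $g$ and the error variance, and take a log-concave prior weight on the model size. If $g$, the ratios of consecutive size weights and the inverse proposal probabilities are polynomially bounded, we prove that the relaxation time is $p^{O(r+1)}$ for every response vector. The bound does not depend on the condition number of the design, and the linear growth of the exponent in $r$ is necessary.

We then treat Gaussian $r$-factor designs with possibly $p\gg n$, unknown error variance, a $k$-sparse signal with bounded signal-to-noise ratio and a sufficiently strong sparsity prior. For fixed $r$, the sampler started at any single predictor attains the prediction rate of best subset selection in polynomial time once $n\gtrsim k\log p$. It converges to the posterior in polynomial time once $n\gtrsim k^3\log p$. Neither statement needs a restricted eigenvalue or minimum signal condition.

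## 1. Introduction

In genetics, finance and many other fields, a large number of measured features respond to a few common causes. The predictors are then strongly correlated, which makes variable selection difficult both statistically and computationally. We consider this problem in the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
with design matrix $X\in\mathbb R^{n\times p}$, $p\ge2$, and Gram matrix $G=X^TX$. We call $D+LL^T$ an *$r$-factor matrix* if $D$ is diagonal and nonnegative and $L$ has $r$ columns.

Shrinkage methods such as the lasso (Tibshirani, 1996) are cheap to compute, but their fast rates require a restricted eigenvalue condition. Factor designs can violate this condition arbitrarily badly. For Gaussian predictors with an $r$-factor covariance and a $k$-sparse signal, Kelner et al. (2024) repair the lasso by a data-driven rescaling. They obtain prediction error of order $\sigma^2(k^2+r)\log p/n$, whereas best subset selection attains $\sigma^2k\log p/n$.

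Bayesian methods place a prior on the set of active predictors and explore the posterior by a Markov chain. Posch, Arbeiter and Pilz (2019) combine importance weights for the predictors, a weight on the model size and a ridge version of the $g$-prior (Zellner, 1986; Gupta and Ibrahim, 2007). Their chain changes at most one predictor per step. In simulations with pairwise correlations $0.6$ and $0.75$ between all predictors, their method mostly predicts better than the shrinkage methods. They prove selection consistency for fixed $p$, but do not address why so local a chain should work on such designs.

Existing theory does not answer this question when the correlations are arbitrarily strong. Yang et al. (2016) prove rapid mixing with swap moves, a cap on the model size, a restricted eigenvalue condition and an assumption excluding coefficients of intermediate size. Zhou et al. (2022), Atchadé (2021) and Chang and Zhou (2024) treat informed proposals and warm starts, and rely on unimodality or concentration of the posterior in the relevant region. Kumar et al. (2025, 2026) allow all signal strengths for a spike-and-slab posterior, using purpose-built algorithms on nearly isometric designs. For independent Gaussian predictors they need $n\gtrsim k^{3/2}$ up to logarithms. Exact calculations are available for block-orthogonal designs (Papaspiliopoulos and Rossell, 2017) and for a perfectly collinear example (Zanella and Roberts, 2019). In the related setting of Ising models, Mikulincer and Sohn (2025) handle a negative rank-one interaction with small entries.

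We show that the number of factors controls the mixing time, whatever their strength.

- At fixed $g$ and $\sigma^2$, with a log-concave size weight and polynomially bounded prior and proposal parameters, an $r$-factor Gram matrix gives relaxation time $p^{O(r+1)}$ for every $y$ (Theorem 1). The posterior may have exponentially many local modes.
- For Gaussian factor designs with unknown $\sigma^2$, bounded signal-to-noise ratio and a strong sparsity prior, we obtain prediction and mixing guarantees from a cold start, allowing $p\gg n$ (Theorem 2).
- In the first result, the exponent must grow linearly in $r$, the low-rank part cannot be allowed a negative sign, and $\sigma^2$ cannot be integrated out (Theorem 3).

The proof starts from a concave relaxation of the explained sum of squares (Pilanci et al., 2015) and its Shapley–Folkman rounding (Askari et al., 2022). It uses the complementary encoding of paths of Jerrum and Sinclair (1989). The idea that paths should be both balanced and almost uniformly spread is due to Morris and Sinclair (2004), who used it for linear constraints. Our main step is to construct such paths for a nonlinear criterion, by following the optimizers of a concave program with logistic perturbations.

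Section 2 describes the model and the sampler and states the upper bounds. Section 3 examines specific designs and states the lower bounds. All proofs are in the appendices.

## 2. Methodology

We write $X_A$ for the columns of $X$ indexed by $A$, and $P_A$ for the projection onto their span. Further, $\mathrm{RSS}(A)=\|y-P_Ay\|^2$, and $\hat\beta_A$ is the least squares estimate in model $A$. For a square matrix $M$ and a vector $u$, the corresponding principal submatrix and subvector are $M_A$ and $u_A$. The symbol $\preceq$ denotes the semidefinite order and $\triangle$ the symmetric difference.

### 2.1. Hierarchical representation of the model

Following Posch et al. (2019), a model is a nonempty set $A\subseteq\{1,\dots,p\}$, with prior probability proportional to
$$\omega(A)\,\tilde p(|A|),\qquad \omega(A)=\frac1{|A|}\sum_{j\in A}p_j .$$
The importance weights $p_j$ sum to one. Given $A$, the coefficients outside $A$ vanish and
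$$\beta_A\sim\mathcal N(0,Q_A^{-1}),\qquad Q=\frac{G}{g\sigma^2}+\lambda I .$$
Put $F=G/\sigma^2+Q$ and $u=X^Ty/(\sqrt2\,\sigma^2)$. For fixed $g$ and $\sigma^2$, the posterior $\pi(A)$ is proportional to
$$w(A)=\omega(A)\,\tilde p(|A|)\,e^{a(A)+f(A)},\qquad a(A)=\frac12\log\frac{\det Q_A}{\det F_A},\qquad f(A)=u_A^TF_A^{-1}u_A.\tag{2}$$

**Assumption 1.** Either $\lambda>0$, or $\lambda=0$ and $G$ is nonsingular. All $p_j$ are positive, and $\tilde p$ is positive and log-concave on $\{1,\dots,p\}$. The number $\Gamma\ge\max(2,1+g)$ satisfies $\Gamma^{-1}\le\tilde p(i+1)/\tilde p(i)\le\Gamma$ for $1\le i<p$.

The truncated binomial size weights of Posch et al., and their third powers, are log-concave. For the parameters used there, their consecutive ratios are polynomially bounded above and below. The $p_j$ may depend on the data in any way. Unlike those authors, we do not let $\lambda$ vary with the model size.

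For unknown variance we take $\lambda=0$, equal $p_j$, $\tilde p(i)=p^{-\kappa i}$ and the Jeffreys prior on $\sigma^2$. The posterior is then proportional to
$$w(A)=e^{-\Lambda|A|}R(A)^{-n/2},\qquad R(A)=\mathrm{RSS}(A)+\frac{\|y\|^2}{g},\qquad \Lambda=\kappa\log p+\tfrac12\log(1+g).\tag{3}$$
This is the posterior of Yang et al. (2016) on nonempty models, without their cap on the model size. For rank-deficient $X_A$ we take (3) as the definition.

### 2.2. Metropolis–Hastings algorithm

An *add/delete sampler* stays at its current model $A$ with probability at least $1/2$. Otherwise it proposes some $A\triangle\{j\}$ and accepts by the Metropolis–Hastings rule. We require that every nonempty $A\triangle\{j\}$ be proposed with probability at least $q_0>0$.

At fixed $g$ and $\sigma^2$, the model move of Posch et al. has this form when their move probability $p_h$ is at most $1/2$. They draw $\beta$ from its exact conditional posterior, so it cancels from the acceptance ratio. For their proposal weights $\tilde p_j>0$ one can take $q_0=p_h\min_j\tilde p_j^{\,2}$.

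The transition matrix $P$ is reversible and has nonnegative spectrum. Its Dirichlet form is
$$\mathcal D(h)=\tfrac12\sum_{A,B}\pi(A)P(A,B)\,(h(A)-h(B))^2 .$$
The relaxation time $t_{\rm rel}$ is the least constant with $\operatorname{Var}_\pi h\le t_{\rm rel}\,\mathcal D(h)$ for all $h$. After $t$ steps from $A_0$, the total variation distance to $\pi$ is at most $\pi(A_0)^{-1/2}e^{-t/t_{\rm rel}}$.

### 2.3. Rapid mixing

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and suppose that*
$$(1-\delta)G\preceq D+LL^T\preceq G\tag{4}$$
*for an $r$-factor matrix $D+LL^T$ and some $\delta\in[0,1/2]$. Then, for every $y\in\mathbb R^n$, every add/delete sampler for (2) satisfies*
$$t_{\rm rel}\le q_0^{-1}(p\Gamma)^{C(1+r+\delta p)}.$$

Exact factor designs correspond to $\delta=0$. The bound does not involve $y$, $\sigma^2$, $\lambda$, the weights $p_j$ or the entries of $D$ and $L$. Directly from (2),
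$$\log\frac1{\pi(A_0)}\le\frac{\|y\|^2}{2\sigma^2}+3p\log\Gamma+\log\frac1{\min_jp_j},$$
so the theorem also bounds the mixing time from every starting model.

When $p>n$, condition (4) typically fails for small $r$, even if the population covariance has $r$ factors. It does hold on all small sets of columns, and this suffices for sparse signals.

**Theorem 2.** *For every $\nu>0$ there is $\kappa_0$, and for every $\kappa\ge\kappa_0$ there is $C=C(\nu,\kappa)$, with the following property. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=D+LL^T$ is an $r$-factor matrix with $D\succ0$. Let $y$ follow (1), with noise independent of $X$ and a fixed coefficient vector $\beta^*$ having at most $k$ nonzero entries, $1\le k\le p$. Assume that*
$$\beta^{*T}\Sigma\beta^*\le\nu\sigma^2,\qquad 1\le g\le p^{\kappa/8},\qquad n\ge C(k+r)\log p .$$
*With probability at least $1-C/p$ over $(X,y)$, every add/delete sampler $(A_t)$ for (3), started at any single predictor, satisfies both of the following.*

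*(i) If $T\ge q_0^{-1}n\,p^{C(1+r)}$, then the expected fraction of times $t<T$ at which*
$$|A_t|\le C(k+r)\quad\text{and}\quad(\hat\beta_{A_t}-\beta^*)^T\Sigma(\hat\beta_{A_t}-\beta^*)\le C\sigma^2\frac{(k+r)\log p}{n}$$
*is at least $1-3/p$.*

*(ii) Let $\xi=\sqrt{(k+r)^3(\log p)/n}$. If $t\ge q_0^{-1}n\,p^{C(1+r+\xi)}$, then the law of $A_t$ is within total variation distance $e^{-n/2}$ of $\pi$.*

The constants do not depend on $\Sigma$, and the nonzero coefficients need no lower bound. For fixed $r$, part (i) has linear dependence on $k$ where Kelner et al. (2024) have quadratic dependence. Their algorithm, however, takes polynomial time for every $r$ and needs no bound $\nu$. Part (ii) gives polynomial time for fixed $r$ when $n\ge(k+r)^3\log p$. For independent predictors this asks for more observations than Kumar et al. (2026). The gain is that it covers the unmodified sampler and arbitrarily ill-conditioned designs.

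## 3. Design studies

### 3.1. Equicorrelated predictors

If $G$ is proportional to $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, Theorem 1 applies with $r=1$ and $\delta=0$, uniformly over $\rho\in[0,1)$.

These posteriors need not be unimodal. Take $0<\rho<1$, $\lambda=0$, equal $p_j$, $\tilde p(i)=\Gamma^{-i}$ and $X^Ty$ proportional to $\mathbf 1$. Then $f(A)$ is proportional to $|A|/(1-\rho+\rho|A|)$, which is increasing and strictly concave in $|A|$. By scaling $y$ we can make $\lfloor p/2\rfloor$ the unique best model size. All $\binom p{\lfloor p/2\rfloor}$ models of that size are then strict local modes.

The simulation designs of Posch et al. satisfy the design and signal assumptions of Theorem 2 with $r=1$, $k=6$ and $\nu=10/3$. Their prior differs from (3), and our constants are too large to give numerical guarantees at their sample sizes.

### 3.2. Slowly mixing designs

**Theorem 3.** *Let $\lambda=0$, let the $p_j$ be equal, and let $\tilde p(i)=\Gamma^{-i}$ with $\Gamma\ge\max(2,1+g)$. The following hold for every add/delete sampler.*

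*(i) For $1\le r\le p-1$ there are a nonsingular $r$-factor Gram matrix and a response for which the sampler for (2) has $t_{\rm rel}\ge\Gamma^{r-1}/4$.*

*(ii) There are a nonsingular Gram matrix of the form $D-ll^T$, with $l\in\mathbb R^p$, and a response for which the sampler for (2) has $t_{\rm rel}\ge\Gamma^{p-2}/4$.*

*(iii) Let $G=I$, $n=4p$, $g=p$ and $\Gamma=p+1$. For all large $p$ there is a response for which the sampler for (3), with $p^\kappa=\Gamma$, has $t_{\rm rel}\ge p^{p/2}$.*

Thus, for $\Gamma\ge p$ large and $q_0^{-1}$ polynomial in $p$, the worst relaxation time over $r$-factor designs and responses is $\Gamma^{\Theta(r)}$ for $2\le r<p$. Part (iii) explains why Theorem 2 needs assumptions on the data beyond the factor structure.

## 4. Conclusion

At fixed hyperparameters satisfying Assumption 1 with polynomial $\Gamma$ and $q_0^{-1}$, a bounded number of common factors cannot trap the add/delete sampler for more than polynomial time. This holds however strong the factors are and whatever the response is. Under the assumptions of Theorem 2, corresponding guarantees hold in high dimension with unknown variance.

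We have not optimized the constants in the exponents, and we have not treated a hyperprior on $g$. We leave open whether $n\gtrsim(k+r)\log p$ suffices for convergence in time $p^{O(r+1)}$ in Theorem 2(ii).

## Appendix A. Proof of Theorem 1

In this appendix $C$ denotes an absolute constant that may change from line to line. We identify sets with their indicator vectors.

### A.1. A concave relaxation

Let $M=D+LL^T$ be an $r$-factor matrix indexed by a finite set $U$. Assume that the diagonal entries $D_j$ of $D$ are positive, and let $L_j$ be the rows of $L$. For $u\in\mathbb R^U$ and $z\in[0,1]^U$ define
$$f_M(z)=\min_{v\in\mathbb R^r}\Big\{\|v\|^2+\sum_jz_j\varphi_j(v)\Big\},\qquad \varphi_j(v)=\frac{(u_j-L_jv)^2}{D_j}.$$
The Woodbury identity gives $f_M(Z)=u_Z^TM_Z^{-1}u_Z$ for $Z\subseteq U$. As a minimum of nondecreasing affine functions, $f_M$ is concave and nondecreasing. The minimizer $v(z)$ is unique and smooth near the cube, and $\partial_jf_M(z)=\varphi_j(v(z))$.

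For any positive definite $M$ and $b=M^{-1}u$, completing the square gives
$$u^TM^{-1}u-u_Z^TM_Z^{-1}u_Z=\min_{\operatorname{supp}b'\subseteq Z}(b-b')^TM(b-b').\tag{A.1}$$

**Lemma A.1.**

*(a) For every $z\in[0,1]^U$ there is a set $Z$ with $\{j:z_j=1\}\subseteq Z\subseteq U$ such that $f_M(Z)\ge f_M(z)$ and $\sum_jz_j\le|Z|\le\sum_jz_j+r+2$.*

*(b) If all $z_j>0$ and $b=M^{-1}u$, then $f_M(U)-f_M(z)\le\sum_j(z_j^{-1}-1)D_jb_j^2$.*

*Proof.* (a) Fix $v=v(z)$. Its stationarity condition $v=\sum_jz_jL_j^T(u_j-L_jv)/D_j$ consists of $r$ linear equations in $z$. Consider all $\tilde z\in[0,1]^U$ that satisfy these equations, agree with $z$ on its integer coordinates, and preserve both $\sum_jz_j\varphi_j(v)$ and $\sum_jz_j$. They form a nonempty polytope on which $f_M(\tilde z)=f_M(z)$. A vertex has at most $r+2$ fractional coordinates. Take $Z$ to be its support.

(b) We have $z_j\varphi_j(v)\ge2b_j(u_j-L_jv)-D_jb_j^2/z_j$. Minimizing over $v$ yields
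$$f_M(z)\ge2b^Tu-\|L^Tb\|^2-\sum_jD_jb_j^2/z_j .$$
Now use $f_M(U)=b^Tu=\|L^Tb\|^2+\sum_jD_jb_j^2$. ∎

### A.2. Almost uniform paths

Let $J$ be a set of size $m\ge1$. We call a family $\mathcal V$ of subsets of $J$ *$K$-connecting* if, for every function $h$ on the subsets of $J$,
$$|h(\emptyset)-h(J)|\le K\sum_{V\in\mathcal V}\ \sum_{j:\,V\triangle\{j\}\in\mathcal V}\binom m{|V|}^{-1}|h(V)-h(V\triangle\{j\})|.\tag{A.2}$$

**Lemma A.2.** *Let $\Psi:[0,1]^J\to[0,\infty)$ be convex and continuously differentiable, with $\Psi(s\mathbf 1)=0$ for all $s\in[0,1]$. Let $\tau:\mathbb R^d\to\mathbb R^J$, $d\ge1$, be a polynomial map of degree at most three. Suppose that its image contains $\nabla\Psi(x)+\gamma\mathbf 1$ for all $x\in[0,1]^J$ and $\gamma\in\mathbb R$.*

*Put $b=\log(4m)$. Let $\mathcal V$ consist of the sets that agree, outside at most $d$ coordinates, with some $x$ satisfying $\Psi(x)\le bm$. Then $\mathcal V$ is $(2m)^{Cd}$-connecting.*

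*Proof.* Let $c_j$, $j\in J$, be independent logistic variables, so that $\Pr(c_j\ge t)=1/(1+e^t)$. Let $\mathcal C$ be the event that all $|c_j|\le b$ and that no $\theta$ satisfies $c_j=\tau_j(\theta)$ for more than $d$ indices. The second condition holds almost surely, because a polynomial image of $\mathbb R^d$ is null in $\mathbb R^{d+1}$. Hence $\Pr(\mathcal C)\ge1/2$.

*Construction of a path.* Fix $c\in\mathcal C$. For $s\in[0,1]$, let $\mathcal X_s$ be the set of maximizers of $c^Tx-\Psi(x)$ over $\{x\in[0,1]^J:\sum_jx_j=sm\}$. Let $x\in\mathcal X_s$. Comparison with $s\mathbf 1$ gives $\Psi(x)\le bm$. The constraints are linear, so the first-order conditions provide $\tau(\theta)=\nabla\Psi(x)+\gamma\mathbf 1$ with
$$x_j>0\Rightarrow c_j\ge\tau_j(\theta),\qquad x_j<1\Rightarrow c_j\le\tau_j(\theta).\tag{A.3}$$
Thus $x$ has at most $d$ fractional coordinates, and $|\tau_j(\theta)|\le b$ on them. Convexity gives
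$$\tau(\theta)^T(x-s\mathbf 1)=\nabla\Psi(x)^T(x-s\mathbf 1)\ge\Psi(x)\ge0.\tag{A.4}$$

The optimal value is concave and upper semicontinuous in $s$, hence continuous on $[0,1]$. Therefore $\mathcal X=\bigcup_s\mathcal X_s$ is compact. It is also connected. Indeed, if $\mathcal X$ were split into two nonempty closed sets, each convex set $\mathcal X_s$ would lie in one of them, and this would split $[0,1]$ into two nonempty closed sets.

For each $x\in\mathcal X$, take the smallest closed face of the cube containing $x$, and call its vertices *visited*. The union of these finitely many faces is connected, and intersecting faces share a vertex. Hence some path of cube edges leads from $\emptyset$ to $J$ through visited vertices only. All visited vertices belong to $\mathcal V$.

It suffices to show that, for each $V$, the event "$c\in\mathcal C$ and $V$ is visited" is contained in an event of probability at most $(2m)^{Cd}/\binom m{|V|}$. We then obtain (A.2) by applying the triangle inequality along a simple path and taking expectations.

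*The probability for one parameter.* Fix $V$ and a set $I\subseteq J$ with $|I|\le d$. Call $\theta$ *feasible* if two conditions hold. First, $|\tau_j(\theta)|\le b$ for $j\in I$. Second, some $x\in[0,1]^J$ agreeing with $V$ outside $I$ satisfies $\tau(\theta)^T(x-s\mathbf 1)\ge0$, where $s=\sum_jx_j/m$. This notion does not depend on $c$.

Let $\mathcal B_\theta$ be the event that $c_j\ge\tau_j(\theta)$ for $j\in V\setminus I$ and $c_j\le\tau_j(\theta)$ for $j\notin V\cup I$. By (A.3) and (A.4), a visit to $V$ implies $\mathcal B_\theta$ for some $I$ and some feasible $\theta$.

For feasible $\theta$, write $\tau_j=\tau_j(\theta)$ and $\psi_j=-x_j\tau_j-\log(1+e^{-\tau_j})$. Then $\log\Pr(\mathcal B_\theta)=\sum_{j\notin I}\psi_j$, and $\psi_j\ge-\log(5m)$ for $j\in I$. With $H$ the binary entropy in natural logarithms, feasibility gives
$$\sum_{j\in J}\psi_j\le\sum_{j\in J}\big[-s\tau_j-\log(1+e^{-\tau_j})\big]\le-mH(s).$$
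Now $\binom m{|V|}\le e^{mH(|V|/m)}$ and $|sm-|V||\le d$. The inequality $|H(s)-H(s')|\le H(|s-s'|)$ shows that $m|H(s)-H(|V|/m)|\le d\log(em)$. Consequently
$$\Pr(\mathcal B_\theta)\le(5em^2)^d\binom m{|V|}^{-1}.\tag{A.5}$$

*The union over parameters.* Partition $\mathbb R^d$ by the signs of the polynomials $\tau_j(\theta)-i/m$, where $j\in J$ and $i$ is an integer with $|i|\le\lceil mb\rceil$. Any $N$ polynomials of degree at most three in $d$ variables have at most $(CN)^d$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993). So there are at most $(Cm^3)^d$ cells.

In each cell containing a feasible point, fix one such point $\theta^*$. For any $\theta$ in that cell and any $j$, the values $\tau_j(\theta)$ and $\tau_j(\theta^*)$ are within $1/m$ of each other, or both exceed $b$, or both lie below $-b$. For $j\in V\setminus I$, the requirement $c_j\ge\tau_j(\theta)$ has the following consequences in these three cases.

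- In the first case it implies $c_j\ge\tau_j(\theta^*)-1/m$, an event of probability at most $e^{1/m}\Pr(c_j\ge\tau_j(\theta^*))$.
- In the second case it is impossible on $\mathcal C$.
- In the third case we drop it, and use $1\le e^{1/m}\Pr(c_j\ge\tau_j(\theta^*))$.

Indices outside $V\cup I$ are treated symmetrically. By independence, the union of the events $\mathcal C\cap\mathcal B_\theta$ over the cell lies in an event of probability at most $e\Pr(\mathcal B_{\theta^*})$. Summing (A.5) over the cells and the at most $(m+1)^d$ sets $I$ completes the proof. ∎

### A.3. Exchanging predictors between two models

**Lemma A.3.** *Let $A\ne B$, $U=A\cup B$, $J=A\triangle B$ and $m=|J|$. Let $F$ be a positive definite matrix indexed by $U$ with $(1-\delta)F\preceq M\preceq F$, where $M$ is as in Section A.1 and $0\le\delta\le1/2$. For an arbitrary $u\in\mathbb R^U$ put $f(Z)=u_Z^TF_Z^{-1}u_Z$, and let $\ell_0=3r+5+\delta|U|$.*

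*Then there is a $(2m)^{C(r+1)}$-connecting family of subsets $V$ of $J$, each with the following properties.*

*(a) There are sets $Y\supseteq A\triangle V$ and $Y'\supseteq B\triangle V$ within $U$, each with at most $\ell_0$ additional elements, such that*
$$f(Y)+f(Y')\ge f(A)+f(B)-1 .$$

*(b) The size $|A\triangle V|$ is within $\ell_0$ of a number between $|A|$ and $|B|$.*

*Proof.* Construct $f_M$ and $\varphi_j$ from $M$ and the vector $MF^{-1}u$. Put $\Delta(Z)=f(U)-f(Z)$ and $\Delta_M(z)=f_M(U)-f_M(z)$. Both have the form (A.1) with the same vector $F^{-1}u$ in the role of $b$. Therefore
$$(1-\delta)\Delta(Z)\le\Delta_M(Z)\le\Delta(Z).\tag{A.6}$$

Let $e_j=1$ on $B\setminus A$ and $e_j=-1$ on $A\setminus B$, and let $\bar e$ be their mean. For $x\in[0,1]^J$, let $z(x)$ equal $1$ on $A\cap B$, $x_j$ on $B\setminus A$ and $1-x_j$ on $A\setminus B$. Put $z'(x)=1_A+1_B-z(x)$, so that $z(V)=A\triangle V$ and $z'(V)=B\triangle V$. Define
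$$\Phi(x)=\Delta_M(z(x))+\Delta_M(z'(x))-\Delta_M(A)-\Delta_M(B),\qquad S(x)=\sum_{j\in J}(e_j-\bar e)x_j,$$
$$\Psi(x)=m\log(4m)\,\big[\max(\Phi(x),0)^2+S(x)^2\big].$$
The function $\Phi$ is convex and vanishes at $0$ and $\mathbf 1$, so $\Phi(s\mathbf 1)\le0$. Hence $\Psi$ is convex, continuously differentiable and zero at every $s\mathbf 1$. Each vector $\nabla\Psi(x)+\gamma\mathbf 1$ has coordinates of the form
$$\theta_1e_j\,[\varphi_j(v')-\varphi_j(v)]+\theta_2e_j+\theta_3,\qquad \theta_1,\theta_2,\theta_3\in\mathbb R,\quad v,v'\in\mathbb R^r .$$
Lemma A.2 therefore applies with $d=2r+3$.

Let $V$ belong to the resulting family. It agrees, outside a set $I$ with $|I|\le d$, with a point $x$ satisfying $\Phi(x)\le1$ and $|S(x)|\le1$. With $s=\sum_jx_j/m$ we have
$$\sum_jz_j(x)=(1-s)|A|+s|B|+S(x),$$
which proves (b).

For (a), let $Z=(A\triangle V)\cup I$. Monotonicity gives $\Delta_M(Z)\le\Delta_M(z(x))$. Apply Lemma A.1(a) to the point $(1-\delta)1_Z+\delta1_U$. We obtain $Y\supseteq Z$ with at most $\delta|U|+r+2$ further elements. By convexity, $\Delta_M(Y)\le(1-\delta)\Delta_M(Z)$, so (A.6) gives $\Delta(Y)\le\Delta_M(z(x))$.

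Construct $Y'$ in the same way from $z'(x)$. Since $\Phi(x)\le1$, a second use of (A.6) gives $\Delta(Y)+\Delta(Y')\le\Delta(A)+\Delta(B)+1$. ∎

### A.4. From paths to a variance bound

Let $w$ be positive on nonempty subsets of $\{1,\dots,p\}$. Put $w(\emptyset)=0$ and $W=\sum_Aw(A)$. Suppose that, for some $\Gamma_1\ge1$,
$$w(A\cup\{j\})\ge w(A)/\Gamma_1\quad\text{for all }A\text{ and }j.\tag{A.7}$$
Define
$$\mathcal E_t(h)=\sum_{(A,B):\,|A\triangle B|\le t}\min(w(A),w(B))\,(h(A)-h(B))^2 .$$
For an add/delete sampler with target $w/W$,
$$\mathcal E_1(h)\le2Wq_0^{-1}\mathcal D(h),\qquad \mathcal E_t(h)\le t\,\Gamma_1^t(p+1)^{2t}\,\mathcal E_1(h).\tag{A.8}$$
The first inequality follows from the acceptance rule. For the second, go from $A$ to $A\cup B$ by additions and then to $B$ by deletions, and apply Cauchy–Schwarz. By (A.7), every set on this path has weight at least $\Gamma_1^{-t}\min(w(A),w(B))$. A Hamming ball of radius $t$ contains at most $(p+1)^t$ sets, so each edge is used by at most $(p+1)^{2t}$ pairs.

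Fix an integer $\ell\ge1$. For each $Z$, choose $Z^+$ to maximize $w$ among the supersets of $Z$ with at most $\ell$ additional elements. This set is nonempty. Write $\bar w(Z)=w(Z^+)$.

**Lemma A.4.** *Let $\mathcal S$ be a family of nonempty sets and let $K_1,K_2\ge1$. Suppose that for all distinct $A,B\in\mathcal S$ there is a $K_1$-connecting family of sets $V\subseteq A\triangle B$, each satisfying*
$$w(A)w(B)\le K_2\,\bar w(A\triangle V)\,\bar w(B\triangle V).\tag{A.9}$$
*Then*
$$\sum_{A,B\in\mathcal S}w(A)w(B)(h(A)-h(B))^2\le K_1^2K_2\,(p\Gamma_1)^{C\ell}\,W\,\mathcal E_1(h).$$

*Proof.* Put $\bar h(Z)=h(Z^+)$. Since $w(A^+)\ge w(A)$,
$$\sum_Aw(A)(h(A)-\bar h(A))^2\le\mathcal E_\ell(h).$$
By (A.8), it therefore suffices to bound the required sum with $\bar h$ in place of $h$.

Apply (A.2) to $V\mapsto\bar h(A\triangle V)$. The binomial weights in (A.2) sum to at most $m(m+1)$. Cauchy–Schwarz gives
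$$(\bar h(A)-\bar h(B))^2\le K_1^2\,p(p+1)\sum_{V,j}\binom m{|V|}^{-1}\big(\bar h(Z)-\bar h(Z\triangle\{j\})\big)^2,$$
where $Z=A\triangle V$, and both $V$ and $V\triangle\{j\}$ lie in the connecting family. Let $Z'=B\triangle V$. Using (A.9) for these two members of the family, we get
$$w(A)w(B)\le K_2\min\big(\bar w(Z),\bar w(Z\triangle\{j\})\big)\,\big[\bar w(Z')+\bar w(Z'\triangle\{j\})\big].$$

The triple $(Z,Z',V)$ determines $(A,B)$, and $V\subseteq Z\triangle Z'=A\triangle B$. We sum in three stages.

1. For fixed $Z,Z',j$, the binomial weights sum over $V$ to at most $p+1$.
2. Each set equals $Z^+$ for at most $(p+1)^\ell$ sets $Z$. So the square bracket sums over $Z'$ to at most $2(p+1)^\ell W$.
3. The sets $Z^+$ and $(Z\triangle\{j\})^+$ differ in at most $2\ell+1$ elements. So the remaining sum over $Z$ and $j$ is at most $(p+1)^{2\ell}\mathcal E_{2\ell+1}(h)$.

Now apply (A.8). ∎

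### A.5. Completion of the proof

We may assume $\lambda>0$, since the case $\lambda=0$ follows by continuity. By (4), the matrix
$$M=\sigma^{-2}(1+g^{-1})(D+LL^T)+\lambda I$$
satisfies $(1-\delta)F\preceq M\preceq F$ and has a positive diagonal part. Both properties pass to principal submatrices.

*Verification of (A.7).* Adding a predictor does not decrease $f$. It multiplies $\omega$ by at least $1/2$, and $\tilde p$ by at least $1/\Gamma$. Since $F\preceq(1+g)Q$, monotonicity of Schur complements shows that it multiplies $e^a$ by at least $\Gamma^{-1/2}$. So (A.7) holds with $\Gamma_1=\Gamma^3$.

*The determinant factor.* The quantity $a(Z)$ is the sum, over the eigenvalues $t$ of $G_Z$, of
$$\chi(t)=\frac12\log\frac{t/g+\lambda\sigma^2}{t+t/g+\lambda\sigma^2}.$$
The function $\chi$ is nonincreasing, takes values in $[-\frac12\log\Gamma,0]$, and satisfies $|t\chi'(t)|\le\frac12$. By (4), replacing $G$ by $D+LL^T$ changes the sum by at most $\delta p$. By eigenvalue interlacing, removing $LL^T$ then changes it by at most $\frac r2\log\Gamma$. Thus
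$$\Big|a(Z)-\sum_{j\in Z}\chi(D_j)\Big|\le\delta p+\frac r2\log\Gamma.\tag{A.10}$$

*Verification of (A.9).* Take $\ell=\lceil3r+6+\delta p\rceil$. For distinct nonempty $A,B$, let $V,Y,Y'$ be as in Lemma A.3. Add to both $Y$ and $Y'$ an element of $A\cup B$ with the largest $p_j$. We compare the four factors in (2).

- Monotonicity preserves $f(Y)+f(Y')\ge f(A)+f(B)-1$.
- The added element gives $\omega(Y)\omega(Y')\ge p^{-2}\omega(A)\omega(B)$.
- For some $t$ between $|A|$ and $|B|$, the sizes $|Y|$ and $|Y'|$ are within $2\ell$ of $t$ and $|A|+|B|-t$, respectively. The piecewise linear extension of $\log\tilde p$ is concave and $(\log\Gamma)$-Lipschitz. Hence $\tilde p(|Y|)\tilde p(|Y'|)\ge\Gamma^{-4\ell}\tilde p(|A|)\tilde p(|B|)$.
- Counted with multiplicity, $Y$ and $Y'$ contain the elements of $A$ and $B$ and at most $2\ell$ others. By (A.10), $a(Y)+a(Y')\ge a(A)+a(B)-C\ell\log\Gamma$.

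Therefore (A.9) holds with $K_2=(p\Gamma)^{C\ell}$. Apply Lemma A.4 to the family of all nonempty sets, with $K_1=(2p)^{C(r+1)}$. Its left side equals $2W^2\operatorname{Var}_\pi h$. Together with (A.8), this gives
$$\operatorname{Var}_\pi h\le q_0^{-1}(p\Gamma)^{C\ell}\,\mathcal D(h).\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

Rescale so that $\sigma=1$. Let $S$ be a set of size $k$ containing the support of $\beta^*$, and put $\bar k=k+r$. The constants $c_1,C_1$ are absolute. The constants $C_\nu,C_2,C_3$ depend only on $\nu$, and $C$ depends on $\nu$ and $\kappa$. The values of $C_\nu$ and $C$ may increase from line to line.

Let $s=\lfloor c_1n/\log p\rfloor$, with $c_1$ small. For $\kappa\ge8$ we have $\kappa\log p\le\Lambda\le2\kappa\log p$. By the sample size condition we may assume $\Lambda\le n$ and $s\ge(2C_3+1)\bar k$.

### B.1. A high-probability event

We use the following standard bounds.

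- The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- $\Pr(\chi_m^2\ge2m+3t)\le e^{-t}$ (Laurent and Massart, 2000).
- $\Pr(\chi_m^2\le mz)\le(ez)^{m/2}$ for $0<z\le1$, by the Chernoff bound.

Allow a failure probability of order $p^{-3|U|}$ for each nonempty set $U$. A union bound shows that, with probability at least $1-C/p$, we have $\|\varepsilon\|^2\le5n$ and
$$(1-\eta_U)\,n\Sigma_U\preceq G_U\preceq(1+\eta_U)\,n\Sigma_U,\quad \eta_U=C_1\sqrt{\frac{|U|\log p}{n}}\le\frac15,\qquad\text{if }|U|\le2s,\tag{B.1}$$
$$\|P_U\varepsilon\|^2\le C_1|U|\log p\qquad\text{for all }U,\tag{B.2}$$
$$\|(I-P_U)\varepsilon\|^2\ge\frac n{2e}\,p^{-12|U|/n}\qquad\text{if }|U|\le n/2.\tag{B.3}$$
We work on this event from now on.

Since $\mathrm{RSS}(A)\ge\|(I-P_{A\cup S})\varepsilon\|^2$ and $R(A)\le2\|y\|^2$,
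$$n/10\le R(A)\le C_\nu n\qquad\text{if }|A\cup S|\le2s.\tag{B.4}$$
On this range, the derivative of $\frac n2\log R$ with respect to $R$ lies between $1/(2C_\nu)$ and $5$.

### B.2. Large models are negligible

Let $\Omega=\{A\ne\emptyset:|A\setminus S|\le s\}$ and $w_0=R(\emptyset)^{-n/2}$. Suppose that $|A|>s$, so that $n<|A|\log p/c_1$.

If $|A|\le n/4$, then (B.3) applied to $A\cup S$ bounds $(R(\emptyset)/R(A))^{n/2}$ by $C_\nu^{\,n}p^{12|A|}$. If $|A|>n/4$, the same quantity is at most $(1+g)^{n/2}\le p^{(2+\kappa/4)|A|}$. For large $\kappa_0$, both bounds are at most $e^{\Lambda|A|/2}$. Hence
$$\sum_{|A|>s}w(A)\le w_0\sum_{i>s}p^ie^{-\Lambda i/2}\le2w_0\,e^{-\kappa c_1n/4}.$$

By (B.4), the models with $|A|\le s$ have total weight at most $e^{C_\nu n}w_0$. The starting singleton has weight at least $e^{-\Lambda}w_0\ge e^{-n}w_0$. Increasing $\kappa_0$ if necessary, we obtain
$$\pi(A_0)\ge e^{-C_\nu n},\qquad \pi(\Omega^c)\le e^{-n}\pi(A_0)^2.\tag{B.5}$$

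### B.3. Improving moves

This step is a block version of the forward–backward argument of Zhang (2011). Put $E(A)=\mathrm{RSS}(A)-\mathrm{RSS}(A\cup S)$ and
$$\Omega_0=\{A\ne\emptyset:\ E(A)\le C_2\bar k\Lambda,\ \ |A\setminus S|\le C_3\bar k\}\subseteq\Omega .$$
We have
$$\|X(\hat\beta_A-\beta^*)\|^2=\|(I-P_A)X\beta^*\|^2+\|P_A\varepsilon\|^2,\qquad (I-P_A)X\beta^*=(P_{A\cup S}-P_A)(y-\varepsilon).$$
By (B.1) and (B.2), every $A\in\Omega$ therefore satisfies
$$n(\hat\beta_A-\beta^*)^T\Sigma(\hat\beta_A-\beta^*)\le3E(A)+4C_1|A\cup S|\log p.\tag{B.6}$$
In particular, every model in $\Omega_0$ satisfies the two bounds in part (i).

We claim that for every $A\in\Omega\setminus\Omega_0$ there is $A'\in\Omega$ with
$$|A\triangle A'|\le2r+3,\qquad w(A')\ge e^{(r+1)\Lambda/2}w(A).\tag{B.7}$$

*Case 1: $E(A)>C_2\bar k\Lambda$.* Let $\hat G$ be the Schur complement of $G_A$ in $G_{A\cup S}$, and let $u=X_{S\setminus A}^T(I-P_A)y$. Adding a set $Z\subseteq S\setminus A$ decreases RSS by $u_Z^T\hat G_Z^{-1}u_Z$. The corresponding Schur complement of $n\Sigma$ is the $r$-factor matrix
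$$M=n\big[D_{S\setminus A}+L_{S\setminus A}(I+L_A^TD_A^{-1}L_A)^{-1}L_{S\setminus A}^T\big],$$
where subscripts on $L$ select rows. By (B.1), $\frac45M\preceq\hat G\preceq\frac65M$.

Let $\theta=(r+1)/\bar k\le1$. Concavity gives $f_M(\theta\mathbf 1)\ge\theta f_M(\mathbf 1)$. Lemma A.1(a) then provides a set $Z$ with $|Z|\le2r+3$ whose addition decreases RSS by at least $\frac23\theta E(A)$. For $A'=A\cup Z$, (B.4) gives
$$\log\frac{w(A')}{w(A)}\ge(r+1)\Lambda\Big(\frac{C_2}{3C_\nu}-3\Big).$$
This proves (B.7) when $C_2$ is large.

*Case 2: $E(A)\le C_2\bar k\Lambda$ and $|A\setminus S|>C_3\bar k$.* Let $\theta=(2r+3)/|A\setminus S|$, which is at most $1/2$ for $C_3\ge6$. On the index set $A$, take $M=n\Sigma_A$, $b=\hat\beta_A$ and $u=Mb$. Let $z$ equal $1$ on $A\cap S$ and $1-\theta$ on $A\setminus S$.

Lemma A.1(a) provides a nonempty $A'\subseteq A$ with $r+1\le|A\setminus A'|\le2r+3$ and $f_M(A')\ge f_M(z)$. By (A.1), (B.1) and Lemma A.1(b),
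$$\mathrm{RSS}(A')-\mathrm{RSS}(A)\le\frac{12}5\,\theta\,n\sum_{j\in A\setminus S}D_jb_j^2 .$$
Since $\Sigma\succeq D$ and $\beta^*$ vanishes outside $S$, the quantity $n\sum_{j\in A\setminus S}D_jb_j^2$ is at most the left side of (B.6). With (B.4), it follows that
$$\log\frac{w(A')}{w(A)}\ge(r+1)\Big[\Lambda-36\Big(\frac{3C_2\Lambda}{C_3}+8C_1\log p\Big)\Big].$$
This proves (B.7) when $C_3$ and $\kappa_0$ are large.

Fix one successor $A'$ for each $A\in\Omega\setminus\Omega_0$. Weights increase strictly, so the iterates $A=A^{(0)},A^{(1)},\dots$ end at a model $A^\circ\in\Omega_0$. For $A\in\Omega_0$ put $A^\circ=A$.

If $\kappa\ge18$, the weight ratio in (B.7) is at least $4p(p+1)^{2r+3}$. Each model has at most $(p+1)^{2r+3}$ predecessors. So the models that reach a given $Z$ in exactly $i$ steps have total weight at most $(4p)^{-i}w(Z)$. Also, Cauchy–Schwarz gives
$$(h(A)-h(A^\circ))^2\le\sum_{i\ge0}2^{i+1}\big(h(A^{(i)})-h(A^{(i+1)})\big)^2,$$
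where the sum runs over the steps from $A$ to $A^\circ$. Consequently
$$\sum_{A\in\Omega}w(A)(h(A)-h(A^\circ))^2\le4\,\mathcal E_{2r+3}(h),\qquad \sum_{A\in\Omega\setminus\Omega_0:\,A^\circ=Z}w(A)\le\frac{w(Z)}{2p}.\tag{B.8}$$
The weights (3) satisfy (A.7) with $\Gamma_1=e^\Lambda\le p^{2\kappa}$, so (A.8) is available.

### B.4. Proof of part (i)

We use the entropy argument for locally stationary distributions of Liu et al. (2024). Let $h_t$ be the density of the law of $A_t$ with respect to $\pi$. By reversibility, $h_{t+1}=Ph_t$ and $0\le h_t\le1/\pi(A_0)$.

Under any probability measure, $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$ is at least $\operatorname{Var}(\sqrt h)$. Apply this to each row of $P$ and average over $\pi$. Since the spectrum of $P$ is nonnegative,
$$\operatorname{Ent}_\pi h_t-\operatorname{Ent}_\pi h_{t+1}\ge\big\langle\sqrt{h_t},(I-P^2)\sqrt{h_t}\big\rangle_\pi\ge\mathcal D(\sqrt{h_t}).$$
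Hence $\sum_{t\ge0}\mathcal D(\sqrt{h_t})\le\log(1/\pi(A_0))\le C_\nu n$.

Next, sum the inequality
$$h_t(A)\le2\big(\sqrt{h_t(A)}-\sqrt{h_t(A^\circ)}\big)^2+2h_t(A^\circ)$$
against $\pi$ over $\Omega\setminus\Omega_0$. By (B.8) and (A.8),
$$\Pr(A_t\in\Omega\setminus\Omega_0)\le q_0^{-1}p^{C(1+r)}\,\mathcal D(\sqrt{h_t})+1/p .$$
By (B.5), $\Pr(A_t\notin\Omega)\le e^{-n}\le1/p$. Averaging over $t<T$ proves (i).

### B.5. Proof of part (ii)

Let $A,B\in\Omega_0$ be distinct and let $U=A\cup B$, so that $|U|\le C\bar k$. Apply Lemma A.3 with
$$F=G_U,\qquad M=(1-\eta_U)\,n\Sigma_U,\qquad \delta=2\eta_U,\qquad u=\sqrt{\frac{n}{2R(U)}}\;X_U^Ty .$$
Its hypothesis follows from (B.1), and $\delta|U|\le C\xi$. If $Y$ or $Y'$ is empty, add to it an element of $U$. At most $\ell=\lceil C(1+r+\xi)\rceil$ elements are then added to each of $A\triangle V$ and $B\triangle V$.

For $Z\subseteq U$ put
$$x_Z=\frac{R(Z)-R(U)}{R(U)}=\frac2n\,\big(f(U)-f(Z)\big).$$
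Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get
$$\log\frac{w(Y)w(Y')}{w(A)w(B)}\ge-2\ell\Lambda-1-\frac n4\,(x_A^2+x_B^2).$$
Moreover, $R(A)-R(U)\le E(A)+\|P_{U\cup S}\varepsilon\|^2\le C\bar k\log p$, and likewise for $B$. By (B.4),
$$\frac n4\,(x_A^2+x_B^2)\le\frac{C\bar k^2\log^2p}{n}\le C\xi\log p .$$
Thus Lemma A.4 applies to $\mathcal S=\Omega_0$, with $K_1,K_2\le p^{C(1+r+\xi)}$.

For $A,B\in\Omega$, split $h(A)-h(B)$ at $A^\circ$ and $B^\circ$. The first bound in (B.8) controls the two outer differences. By the second bound, the models ending at a given $Z\in\Omega_0$ have total weight at most $2w(Z)$, so Lemma A.4 controls the middle difference. Pairs with a member outside $\Omega$ have total probability at most $2\pi(\Omega^c)$. We obtain an approximate spectral gap in the spirit of Atchadé (2021):
$$\operatorname{Var}_\pi h\le K\,\mathcal D(h)+\pi(\Omega^c)\,(\max h-\min h)^2,\qquad K=q_0^{-1}p^{C(1+r+\xi)} .$$

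For $h=h_t$, the last term is at most $e^{-n}$ by (B.5). Since $\operatorname{Var}_\pi h_{t+1}\le\operatorname{Var}_\pi h_t-\mathcal D(h_t)$, induction gives
$$\operatorname{Var}_\pi h_t\le e^{-t/K}/\pi(A_0)+e^{-n}.$$
For $t\ge K(C_\nu+1)n$ this is at most $2e^{-n}$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}_\pi h_t}\le e^{-n/2}$. ∎

## Appendix C. Proof of Theorem 3

Put $\theta=\Gamma^{-1}(1+g)^{-1/2}$.

(i) Let $T=\{1,\dots,r+1\}$ and $G_T=\eta I+\big(I-\mathbf 1\mathbf 1^T/(r+1)\big)$ with $\eta>0$. Let the other columns be orthonormal and orthogonal to $X_T$. Then $G$ is a nonsingular $r$-factor matrix.

Take $y$ proportional to $X_T\mathbf 1$, so that $w(A)\propto\theta^{|A|}e^{f(A\cap T)}$ with
$$f(Z)=\frac{g\,\|P_Zy\|^2}{2\sigma^2(1+g)}.$$
We have $\|P_Ty\|^2=\|y\|^2$. For $Z\subsetneq T$, we have $\|X_Z^Ty\|^2\le\eta\|y\|^2$ and $G_Z\succeq I/(r+1)$. Hence $\|P_Zy\|^2\le\eta(r+1)\|y\|^2$.

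Choose first $\|y\|$ large and then $\eta$ small. This ensures that $1\le e^{f(Z)}\le2$ for all $Z\subsetneq T$, and that $\mathcal T=\{A:T\not\subseteq A\}$ has probability at most $1/2$. The chain can leave $\mathcal T$ only from a model with $|A\cap T|=r$. Testing with the indicator of $\mathcal T$ gives
$$\frac1{t_{\rm rel}}\le\frac{2\,\pi(|A\cap T|=r)}{\pi(|A\cap T|=1)}\le4\theta^{r-1}.$$

(ii) Take $r=p-1$ in (i). Then $G=(1+\eta)I-\mathbf 1\mathbf 1^T/p$.

(iii) Take $y=X\mathbf 1$. Up to a constant factor,
$$w(A)=\theta^{|A|}\Big(1-\frac{|A|-1}{p}\Big)^{-2p},\qquad\theta=(p+1)^{-3/2}.$$
A singleton has weight $\theta$, and the full model has weight at least $1$ for $p\ge3$. The models of size $\lfloor p/2\rfloor$ have total weight at most $8^p\theta^{\lfloor p/2\rfloor}$. Testing with the indicator of $\{|A|\le\lfloor p/2\rfloor\}$ gives
$$1/t_{\rm rel}\le2\cdot8^p\,\theta^{\lfloor p/2\rfloor-1},$$
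which is at most $p^{-p/2}$ for large $p$. ∎
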